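# Near-Optimal Private Release of Every Marginal Workload Through One Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the average error with which any given workload of $k$-way marginal tables or product queries can be privately released, for fixed $k$ and every dataset size. The answer is an explicit expression in the weighted degrees of the features. It is attained by the non-adaptive relaxed projection mechanism of Aydore et al. after one change: the privacy budget is divided unequally among the queries. This strengthens their accuracy theorem, by polynomial factors on some workloads, while still using one round of independent Gaussian noise and one projection. On $d$ binary features, the error is within a factor $O_k(\log d)$ of the best possible under concentrated privacy. The best earlier guarantee we know of that covers all dataset sizes loses a factor $d^{1/4}\log n$. Our lower bound also holds under approximate differential privacy. For two-way queries on binary features, the answers can be computed in polynomial time.

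## 1 Introduction

A curator holds $n$ records with $d$ features each, and must privately report how often certain combinations of at most $k$ feature values occur. Write $N=n\sqrt\rho$ for the effective sample size under $\rho$-concentrated privacy. In terms of $(\epsilon,\delta)$-privacy, $N$ is of order $\epsilon n/\sqrt{\log(1/\delta)}$. Gaussian noise answers $m$ such queries with root mean squared error $O(\sqrt m/N)$. Projecting the noisy answers onto the consistent ones gives $O(d^{1/4}/\sqrt N)$ for binary features, however large $m$ is [NTZ13].

Aydore et al. [ABK+21] made the projection practical by optimizing over *relaxed* datasets with $n'$ real-valued rows. Their main theorem assumes that this optimization is solved exactly. In the form given by its proof, it bounds the error on any set of $k$-way product queries, with probability $1-\beta$, by
$$O\left(\frac{(d\log(kn')+\log(1/\beta))^{1/4}}{\sqrt N}+\sqrt{\frac{\log k}{n'}}\right).\tag{1}$$

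The rate $d^{1/4}/\sqrt N$ cannot be improved in the worst case [BUV14, LT25]. But a curator has one particular workload, in which some features may appear far more often than others. General mechanisms do compete with the optimum for each workload, and the best ratio we know of is $O(\log n\,(\log|\mathcal X|\log(1/\delta))^{1/4})$, achieved in time polynomial in the size of the domain $\mathcal X$ [Nik15]. For marginals this ratio exceeds $d^{1/4}$, which is the entire dependence on dimension in (1).

### 1.1 Our Contributions

View a workload as a hypergraph $E$ on the features. Each set $e\in E$ has a weight $w_e$ and consists of $t_e$ queries. In the setting of (1), $w_e=1/m$ and $t_e=1$. Define
$$\Psi(N)=\min_{E=E_0\sqcup E_1\sqcup E_2}\ \sum_{e\in E_0}w_e+\frac1{N^2}\Big(\sum_{e\in E_1}\sqrt{w_et_e}\Big)^2+\frac1N\bigg(\sum_{v=1}^d\Big(\sum_{e\in E_2:\,e\ni v}w_e\Big)^{2/3}\bigg)^{3/2}.\tag{2}$$
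We show that $\sqrt{\Psi(N)}$ is essentially the optimal error. The summary below is for binary features. With $t$ categories per feature, the upper bound grows by a factor $O((\log t)^{1/4})$.

- **Accuracy.** One relaxed projection achieves error $O\big(\sqrt{\Psi(N)}+\sqrt{\log(1/\beta)}/N\big)+1/\sqrt{n'}$ (Theorem 4.1). On some workloads, no post-processing of the equal-budget measurements behind (1) can do as well (Section 5.2).
- **Optimality.** On every workload, every private mechanism has error $\Omega_k(\sqrt{\Psi(N)}/\log d)$ (Theorem 5.1). The logarithm disappears for balanced workloads, whose optimal error under concentrated privacy we thus determine up to a factor depending only on $k$.
- **Efficiency.** The budgets are computed in polynomial time. For $k\le2$, the same accuracy is achievable without any oracle (Theorem 4.3).

The upper bound is short once the budgets are identified. Most of the work is in the lower bound, which must find a hard distribution inside an arbitrary weighted hypergraph. The same argument characterizes the maximum error of any set of product queries (Appendix E).

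### 1.2 Additional Related Work

The projection mechanism and its analysis by Gaussian width are due to Nikolov, Talwar and Zhang [NTZ13]. The closest earlier work is Nikolov's [Nik15], which optimizes the noise specifically for the projection. Błasiok et al. [BBNS19] avoid the loss in $|\mathcal X|$ under concentrated privacy, but their sample complexity loses a power of $1/\alpha$ at error $\alpha$. Factorization mechanisms are optimal once $n$ is large enough [ENU20], and the best ones for marginal workloads are known [XHZK23, LNT25]. That regime corresponds to the middle term of (2). Our algorithm for $k=2$ uses the semidefinite relaxation of Dwork, Nikolov and Talwar [DNT15].

Lower bounds for complete marginal workloads come from reconstruction with random auxiliary features [KRSU10] and from its composition with fingerprinting codes [BUV14]. We use both ideas, together with the correlation form of fingerprinting [DSS+15]. Lyu and Talwar [LT25] give a tight bound for the set of all two-way marginals, and ask which properties of a given query set determine its sample complexity at low accuracy. Formula (2) answers this for marginals, up to logarithmic factors.

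Recent work has studied worst-case rates under pure privacy [Fit26, CSS26], and has used the structure of a workload to reduce running time [GGK+26].

## 2 Preliminaries

### 2.1 Statistical Queries and Synthetic Data

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where $d\ge2$ and $2\le|\mathcal X_v|\le t$.

**Definition 2.1 (Workload).** A workload is a nonempty family $E$ of distinct nonempty sets of at most $k$ features, with positive weights $w_e$ summing to one. Each $e\in E$ carries a map $q_e:\mathcal X\to\mathbb R^{t_e}$ of one of two kinds.

1. A *table*: $t_e=\prod_{v\in e}|\mathcal X_v|$, and $q_e(x)$ is the indicator vector of the cell $(x_v)_{v\in e}$.
2. A *product query*: the features in $e$ take values in $\{0,1\}$, $t_e=1$, and $q_e(x)=\prod_{v\in e}x_v$.

In both cases $\|q_e(x)\|\le1$ and $\|q_e(x)-q_e(x')\|^2\le2$. Write $q=(q_e)_{e\in E}$, and let $q(D)$ be the average of $q$ over a dataset $D\in\mathcal X^n$. We use the inner product $\langle y,z\rangle_w=\sum_ew_e\langle y_e,z_e\rangle$. The *error* of a mechanism $\mathcal M$ is
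$$\mathrm{err}(\mathcal M)=\max_{D\in\mathcal X^n}\big(\mathbb E\|\mathcal M(D)-q(D)\|_w^2\big)^{1/2}.$$

Following [ABK+21], the *relaxed domain* $\mathcal X^r$ replaces each feature by a probability distribution over its values, and queries are extended multilinearly. For binary features, $\mathcal X^r=[0,1]^d$. The answers of every relaxed dataset lie in $\mathcal K=\operatorname{conv}q(\mathcal X)$.

An arbitrary set of cells of categorical tables becomes a set of product queries after one-hot encoding, so our upper bounds apply to it. Our lower bound lets the data range over all of $\mathcal X$, so it does not cover that case.

### 2.2 Differential Privacy

Let $P,P'$ be the output laws of a mechanism on two datasets that differ in one record. The mechanism is $(\epsilon,\delta)$-*differentially private* if always $P(A)\le e^\epsilon P'(A)+\delta$. It is $\rho$-*zCDP* if the Rényi divergence of $P$ from $P'$, of each order $a>1$, is always at most $\rho a$.

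**Lemma 2.2 ([BS16]).** Adding $\mathcal N(0,I/b)$ noise to a statistic of Euclidean sensitivity $\Delta$ is $(b\Delta^2/2)$-zCDP. These parameters add under composition and are preserved by post-processing. Moreover, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy for every $\delta>0$.

Our lower bounds use privacy only through the following standard comparison.

**Lemma 2.3.** Suppose the mechanism is $(\eta,\delta)$-differentially private with $\eta\le1$. Alternatively, suppose it is $\eta^2$-zCDP with $\eta^2\le1/2$, and put $\delta=0$. Then
$$\mathbb E_Pf-\mathbb E_{P'}f\le2\eta\|f\|_{L_2(P')}+\sqrt\delta\,\big(\|f\|_{L_2(P)}+\|f\|_{L_2(P')}\big).$$

*Proof.* Under zCDP, $\chi^2(P\|P')\le e^{2\eta^2}-1\le4\eta^2$, and Cauchy–Schwarz applies. In the other case, take densities $p,p'$ and let $\tilde p$ be $p$ clipped to $[e^{-\eta}p',e^\eta p']$. Then $|\tilde p-p'|\le2\eta p'$. The functions $(p-\tilde p)_+\le p$ and $(\tilde p-p)_+\le p'$ each have integral at most $\delta$. Apply Cauchy–Schwarz to these three parts of $p-p'$. ∎

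## 3 Reweighting the Projection Mechanism

A partition $(E_0,E_1,E_2)$ assigns one of three treatments to each set. Sets in $E_0$ are not measured. Sets in $E_1$ are measured accurately enough to need no help from the projection. Sets in $E_2$ rely on the projection to remove their noise. Put
$$S=\sum_{e\in E_1}\sqrt{w_et_e},\qquad W_v=\sum_{e\in E_2:\,e\ni v}w_e,\qquad Z=\sum_vW_v^{2/3}.$$
The *cost* of the partition is $w(E_0)+S^2/N^2+Z^{3/2}/N$, and $\Psi(N)$ is the least cost.

**From Queries to Features.** The noise that survives a projection can be charged to individual features.

**Lemma 3.1.** Let $g_e\sim\mathcal N(0,c_eI_{t_e})$ be independent, and let $\sigma_v^2\ge\sum_{e\ni v}c_e$. Then
$$\mathbb E\max_{x\in\mathcal X}\sum_e\langle g_e,q_e(x)\rangle\le\sqrt{2\ln t}\,\sum_v\sigma_v.$$

*Proof.* The increment of this process between $x$ and $x'$ has variance at most $2\sum_{v:x_v\ne x'_v}\sigma_v^2$. That is exactly the increment variance of $\sum_v\sigma_v\zeta_{v,x_v}$, where the $\zeta_{v,a}$ are independent standard Gaussians. By the Sudakov–Fernique inequality [Ver18], a centered Gaussian process with smaller increment variances has a smaller expected maximum. Finally, $\mathbb E\max_a\zeta_{v,a}\le\sqrt{2\ln t}$. ∎

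**From a Formula to a Partition.** For arbitrary positive weights, define the additive counterpart of $\Psi$ by
$$F(w)=\min_{E_0,E_1,E_2}\big(w(E_0)+S+Z\big).$$

**Lemma 3.2.** A partition of cost at most $35\Psi(N)$ can be found in polynomial time.

*Proof.* Given $E_2$, the best choice of $E_0,E_1$ in the definition of $F$ has value $\sum_{e\notin E_2}\min(w_e,\sqrt{w_et_e})+\sum_vW_v^{2/3}$. This is a submodular function of $E_2$, because $W\mapsto W^{2/3}$ is concave. It can therefore be minimized in polynomial time [Sch00].

Suppose $\Psi\le\lambda N^2\le2\Psi$. A partition of cost $\Psi$ makes each of the three terms in $F(w/\lambda)$ at most $N^2$. Each term of the minimizer of $F(w/\lambda)$ is then at most $3N^2$, so its cost for the weights $w$ is at most $(3+9+3^{3/2})\lambda N^2\le35\Psi$.

Since $S^2\ge w(E_1)$ and $Z^{3/2}\ge w(E_2)$, we have $\min(1,N^{-2})\le\Psi\le1$. It suffices to try $O(\log(N+2))$ values of $\lambda$ and keep the cheapest partition. ∎

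## 4 The Degree-Weighted Relaxed Projection (DRP) Mechanism

> **Algorithm 1: Degree-Weighted Relaxed Projection**
>
> **Input:** a dataset $D$, a workload, a size $n'$, and a privacy parameter $\rho$.
>
> 1. Set $N=n\sqrt\rho$ and compute a partition by Lemma 3.2.
> 2. Set the precisions
> $$b_e=\frac{N^2}3\Big(w_e+\frac{\sqrt{w_et_e}}S\Big)\ \ (e\in E_1),\qquad b_e=\frac{N^2}3\Big(w_e+\frac{w_e}{Z\min_{v\in e}W_v^{1/3}}\Big)\ \ (e\in E_2).$$
> 3. Let $y_e=0$ for $e\in E_0$. For the other sets, independently let $y_e=q_e(D)+\mathcal N(0,I/b_e)$.
> 4. Output $D'\in(\mathcal X^r)^{n'}$ minimizing $\|q(D')-y\|_w^2$.

For equal weights, Step 4 is exactly the relaxed projection of [ABK+21].

**Theorem 4.1.** Fix any workload and dataset, and suppose Step 4 is solved exactly. With probability at least $1-\beta$,
$$\|q(D')-q(D)\|_w\le O\left((\ln t)^{1/4}\sqrt{\Psi(N)}+\frac{\sqrt{\ln(1/\beta)}}N\right)+\frac1{\sqrt{n'}}.$$
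Also, $\mathrm{err}(\mathrm{DRP})\le O\big((\ln t)^{1/4}\sqrt{\Psi(N)}\big)+1/\sqrt{n'}$. The constants are absolute.

The proof is in Appendix A. In particular, $n'=\lceil1/\Psi(N)\rceil$ rows suffice.

Taking $E_2=E$ and applying Hölder's inequality gives $\Psi(N)\le k\sqrt d/N$. So for fixed $k$ the theorem implies (1), without its $\log n'$ factor. When $k$ grows, one can use the budgets $b_e=N^2w_e$ whenever their bound is smaller (see Appendix A). This choice does not depend on the data, and with it (1) is recovered for every $k$.

**Theorem 4.2.** DRP is $\rho$-zCDP, whichever optimizer is used in Step 4.

The proof is in Appendix B.

Private synthetic data is hard to compute even for two-way marginals, under cryptographic assumptions [UV11]. If answers suffice, the oracle can be removed in that case.

**Theorem 4.3.** For binary features and $k\le2$, there is a polynomial-time $\rho$-zCDP mechanism whose answers have error $O(\sqrt{\Psi(N)})$.

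The proof is in Appendix C.

## 5 Optimality

### 5.1 A Lower Bound for Every Workload

Call a workload *balanced* if all $w_e$ are equal, all $t_e$ are equal, and the number of sets containing a feature varies across features by at most a factor of two.

**Theorem 5.1.** Fix any workload and any $n$. Suppose that either

- $\mathcal M$ is $\rho$-zCDP with $\rho\le1/2$, and $N=n\sqrt\rho$; or
- $\mathcal M$ is $(\epsilon,\delta)$-differentially private with $\epsilon\le1$ and $\delta\le(80\cdot4^kn)^{-2}$, and $N=\epsilon n$.

Then, for an absolute constant $c>0$,
$$\mathrm{err}(\mathcal M)\ge\frac{c}{k\,32^k}\cdot\frac{\sqrt{\Psi(N)}}{J},\qquad J=3+\tfrac12\log_2d.$$
For balanced workloads one may take $J=1$.

The proof is in Appendix D.

Under zCDP, DRP is therefore within a factor $2^{O(k)}(\log t)^{1/4}\log d$ of every competitor, including adaptive and computationally unbounded ones. Under approximate privacy the ratio grows by $O(\sqrt{\log(1/\delta)})$. This follows from Lemma 2.2 and the inequality $\Psi(N/a)\le a^2\Psi(N)$ for $a\ge1$.

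### 5.2 Two Examples

**Balanced workloads.** Consider a balanced workload of $m$ sets with $t_e=\tau$. In any partition, some part has weight at least $1/3$. If it is $E_1$, then $S\ge\sqrt{m\tau}/3$. If it is $E_2$, then $W_v\le2k/d$ gives $Z\ge(d/2k)^{1/3}/3$. The three trivial partitions give matching upper bounds on $\Psi$. For fixed $k$ and $t$, the optimal error under zCDP is thus
$$\Theta\left(\min\left\{1,\ \frac{d^{1/4}}{\sqrt N},\ \frac{\sqrt{m\tau}}N\right\}\right),$$
however the sets are arranged.

**An unbalanced workload.** Take all two-way product queries on $s$ features, together with $\lceil s^{7/4}\rceil$ two-way product queries on disjoint pairs of further features. Use equal weights and $N=s$. Then $m=\Theta(s^2)$ and $d=\Theta(s^{7/4})$, so (1) is at best of order $s^{-1/16}$.

Equal budgets give each query noise of variance $\Theta(1)$. Let all records coincide, with the products of the disjoint pairs being independent fair bits. Any estimator then has constant mean squared error on each of these pairs. So every post-processing of the equal-budget measurements has error $\Omega(s^{-1/8})$.

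In contrast, placing the disjoint pairs in $E_1$ and the rest in $E_2$ gives $\Psi=O(s^{-1/2})$. DRP has error $O(s^{-1/4})$.

## 6 Conclusion

For marginals of fixed order, independent noise and a single projection are nearly optimal on every workload and at every dataset size, provided the budget follows the degrees of the features. The bounds still differ by $\log d$ on unbalanced workloads, by $(\log t)^{1/4}$ for large alphabets, and by a factor exponential in $k$. We do not know whether DRP is always optimal to within a factor depending only on $k$. As in [ABK+21], the guarantee for synthetic data assumes that the projection is solved.

## References

- [ABK+21] S. Aydore, W. Brown, M. Kearns, K. Kenthapadi, L. Melis, A. Roth, A. Siva. Differentially private query release through adaptive projection. arXiv:2103.06641.
- [BBNS19] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.
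- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CSS26] H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- [DNT15] C. Dwork, A. Nikolov, K. Talwar. Efficient algorithms for privately releasing marginals via convex relaxations. Discrete Comput. Geom., 2015.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
- [Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
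- [GGK+26] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Fixed-parameter tractability of private synthetic data generation. arXiv:2606.11283.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [KRSU10] S. Kasiviswanathan, M. Rudelson, A. Smith, J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. STOC 2010.
- [LNT25] C. Lebeda, A. Nikolov, H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. Preprint, 2025.
- [LT25] X. Lyu, K. Talwar. Fingerprinting codes meet geometry. STOC 2025; arXiv:2412.14396.
- [Nik15] A. Nikolov. An improved private mechanism for small databases. ICALP 2015.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
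- [Sch00] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J. Combin. Theory B, 2000.
- [UV11] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC 2011.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Proof of Theorem 4.1

Let $a=q(D)$, and let $\hat a$ be the projection of $y$ onto $\mathcal K$ in the norm $\|\cdot\|_w$. Write $y-a=f+g$, where $f$ is supported on $E_0\cup E_1$ and $g$ on $E_2$. Since $\mathcal K$ is convex and contains $a$, we have $\|\hat a-a\|_w^2\le\langle f+g,\hat a-a\rangle_w$. Using $2\langle f,\hat a-a\rangle_w\le\|f\|_w^2+\|\hat a-a\|_w^2$ and $\mathbb Eg=0$, we obtain
$$\mathbb E\|\hat a-a\|_w^2\le\mathbb E\|f\|_w^2+2\,\mathbb E\max_{z\in\mathcal K}\langle g,z\rangle_w.\tag{3}$$
The first term is at most $w(E_0)+\sum_{e\in E_1}w_et_e/b_e\le w(E_0)+3S^2/N^2$.

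For the second term, $w_eg_e$ has covariance $c_eI$ with $c_e=w_e^2/b_e$, and
$$\sum_{e\in E_2:\,e\ni v}c_e\le\sum_{e\in E_2:\,e\ni v}\frac{3ZW_v^{1/3}w_e}{N^2}=\frac{3ZW_v^{4/3}}{N^2}=:\sigma_v^2.$$
Thus $\sum_v\sigma_v=\sqrt3\,Z^{3/2}/N$. Lemmas 3.1 and 3.2 now give $\mathbb E\|\hat a-a\|_w^2=O(\sqrt{\ln t}\,\Psi(N))$.

Projection onto a convex set is a contraction. As a function of the underlying standard Gaussians, $\|\hat a-a\|_w$ therefore has Lipschitz constant at most $\max_e\sqrt{w_e/b_e}\le\sqrt3/N$. By Gaussian concentration, it exceeds its mean by more than $\sqrt{6\ln(1/\beta)}/N$ with probability at most $\beta$.

It remains to pass to $n'$ rows, which we do by Maurey's sampling argument. Write $\hat a$ as the mean of $q$ under a distribution on $\mathcal X$, and let $D''$ consist of $n'$ independent draws from it. Then $\mathbb E\|q(D'')-y\|_w^2\le\|\hat a-y\|_w^2+1/n'$, and $D'$ does at least as well. Since $q(D')\in\mathcal K$,
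$$\|q(D')-\hat a\|_w^2\le\|q(D')-y\|_w^2-\|\hat a-y\|_w^2\le1/n'.\tag{4}$$
The triangle inequality finishes the proof. ∎

With $E_2=E$ and $b_e=N^2w_e$, each $\langle g,q(x)\rangle_w$ has variance at most $N^{-2}$. The right side of (3) is then at most $2\sqrt{2\ln|\mathcal X|}/N$, as in [NTZ13], and the rest of the proof is unchanged.

## B Proof of Theorem 4.2

The partition and the precisions do not depend on the data. Each $q_e(D)$ has sensitivity at most $\sqrt2/n$, so Step 3 is $(\sum_eb_e/n^2)$-zCDP. Charging each set of $E_2$ to a feature that attains its minimum gives
$$\sum_{e\in E_2}\frac{w_e}{\min_{v\in e}W_v^{1/3}}\le\sum_vW_v^{2/3}=Z.$$
Hence $\sum_eb_e\le N^2=n^2\rho$. Step 4 is post-processing. ∎

## C Proof of Theorem 4.3

Write each $q_e$ as a multilinear polynomial in the signs $s_v=2x_v-1$. Its coefficient vectors have norm at most one, by Parseval's identity. Replace $s_v$ by $\langle z_0,z_v\rangle$ and $s_us_v$ by $\langle z_u,z_v\rangle$, where $z_0,\dots,z_d$ range over unit vectors. The resulting set $\mathcal K'\supseteq\mathcal K$ is an affine image of the set of correlation matrices.

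Replace Step 4 by projection onto $\mathcal K'$. Semidefinite programming solves this problem in polynomial time to additive accuracy $\min(1,N^{-2})\le\Psi$. By the first inequality in (4), this inaccuracy adds at most $\sqrt\Psi$ to the error.

Inequality (3) holds with $\mathcal K'$ in place of $\mathcal K$. On $\mathcal K'$, the functional $\langle g,\cdot\rangle_w$ has the form
$$G_0+\sum_vG_v\langle z_0,z_v\rangle+\sum_{u<v}G_{uv}\langle z_u,z_v\rangle.$$
The coefficients are centered Gaussians. We have $\operatorname{Var}G_v\le\sigma_v^2$, so the linear terms contribute at most $\sum_v\sigma_v$ to the expected maximum. The $G_{uv}$ are independent, with variance at most $c_{\{u,v\}}$ if $\{u,v\}\in E_2$ and zero otherwise.

By Grothendieck's inequality, whose constant is less than 2 [Ver18], the last sum is at most $2\max_{s,s'\in\{\pm1\}^d}\sum_{u<v}G_{uv}s_us'_v$. The increment variances of this bilinear process are at most those of $\sum_v\sigma_v(\zeta_vs_v+\zeta'_vs'_v)$, for independent standard Gaussians $\zeta_v,\zeta'_v$. By Sudakov–Fernique, the process has expected maximum at most $2\sum_v\sigma_v$.

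Altogether, $\mathbb E\max_{z\in\mathcal K'}\langle g,z\rangle_w\le5\sum_v\sigma_v=O(\Psi)$, and (3) gives the theorem. ∎

## D Proof of Theorem 5.1

Both $\Psi$ and $\mathrm{err}(\mathcal M)^2$ scale linearly with the weights, so we drop the normalization $\sum_ew_e=1$. Let $\eta=N/n\le1$, and put $\delta=0$ in the zCDP case. For $R\ge1$, define
$$h_R(e)=\min\{\sqrt{w_et_e},\ w_e/R\}.$$
We first prove a lower bound for any subfamily that can be distributed among the features without overloading any of them. We then find such a subfamily in every workload.

### D.1 Fingerprinting at One Scale

**Lemma D.1.** Let $\mathcal M$ be as in Theorem 5.1, and let $1\le R\le n$ be an integer. Let $O_v\subseteq\{e\in E:e\ni v\}$ be disjoint families with $H_v:=\sum_{e\in O_v}h_R(e)\le R^2$. Put $H_0=\sum_vH_v$. Then
$$\mathrm{err}(\mathcal M)\ge\frac{\min\{\sqrt{H_0},\ H_0/N\}}{768\cdot32^k}.$$

*Proof.* Write $\alpha=\mathrm{err}(\mathcal M)$, which we may assume finite, and let $\Gamma=4^{k+1}$.

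For $e\in O_v$, a uniformly random set $U$ of features satisfies $e\cap U=\{v\}$ with probability at least $2^{-k}$. We can therefore fix $U$, and discard the sets that fail this condition, so that the new totals $H_v$ satisfy $H_*:=\sum_{v\in U}H_v\ge2^{-k}H_0$.

Let $Q(D)=(\sqrt{w_e}\,q_e(D))_e$ and $Y=(\sqrt{w_e}\,\mathcal M(D)_e)_e$, where $e$ ranges over the retained sets. Then $\mathbb E\|Y-Q(D)\|^2\le\alpha^2$ for every $D$. A subscript $v$ on these vectors denotes the coordinates belonging to $O_v$.

**The dataset.** Form $R$ blocks of $L=\lfloor n/R\rfloor\ge n/(2R)$ records, and fix any remaining records arbitrarily. For each block $r$, draw independent uniform *templates* $x^r,\bar x^r\in\mathcal X$. For each $v\in U$ and each block $r$, independently draw a uniform bias in $[0,1]$, and then independent bits $z_{i,v}$ with that bias for the records $i$ of the block. Record $i$ of block $r$ equals $x^r$, except that feature $v\in U$ is replaced by $\bar x^r_v$ when $z_{i,v}=0$.

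Let $c_{v,r}$ be the sum of the bits $z_{i,v}$ in block $r$. A set in $O_v$ meets $U$ only in $v$. Given the templates, we thus have
$$Q(D)_v=\text{constant}+\tfrac1nA_vc_v,$$
where column $r$ of $A_v$ has $e$-part $\sqrt{w_e}\big(q_e(x^r)-q_e(x^r[v\leftarrow\bar x^r_v])\big)$. This part has squared norm at most $2w_e$.

**The test matrices.** Define
$$\psi_e(x)=\bigotimes_{u\in e}\Big(\mathbf e_{x_u}-\frac{\mathbf 1}{|\mathcal X_u|}\Big)\ \text{ for a table},\qquad\psi_e(x)=\prod_{u\in e}\Big(x_u-\frac12\Big)\ \text{ for a product query}.$$
Averaging $\psi_e$ over any one feature of $e$ gives zero. For uniform $x$, it follows that $\mathbb E\psi_e\psi_{e'}^\top=0$ when $e\ne e'$. Computing factor by factor also gives
$$\|\psi_e\|\le1,\qquad\mathbb E\psi_e\psi_e^\top\preceq I/t_e,\qquad\mathbb E\langle\psi_e,q_e\rangle\ge4^{-k}.$$

Set $\gamma_e=h_R(e)/\sqrt{Rw_e}$, so that $\gamma_e^2\le t_e/R$ and $\gamma_e^2\le h_R(e)/R^2$. Let column $r$ of the matrix $B_v$ be $(\gamma_e\psi_e(x^r))_{e\in O_v}$. The columns are independent, have squared norm at most $H_v/R^2\le1$, and have a common second moment matrix $\Sigma_v\preceq I/R$. Therefore
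$$\mathbb E(B_vB_v^\top)^2\preceq R\Sigma_v+R(R-1)\Sigma_v^2\preceq2R\Sigma_v.$$

Obtain $T_v$ from $B_v$ by setting all singular values above $\Gamma$ to zero. For $e\in O_v$, write $A_e,B_e,T_e$ for the rows belonging to $e$. Since $(B_v-T_v)(B_v-T_v)^\top\preceq(B_vB_v^\top)^2/\Gamma^2$, we have $\mathbb E\|B_e-T_e\|_F^2\le2R\gamma_e^2/\Gamma^2$. Together with $\|A_e\|_F^2\le2Rw_e$, this gives
$$\mathbb E|\langle A_e,B_e-T_e\rangle|\le2R\gamma_e\sqrt{w_e}/\Gamma.$$
On the other hand, $q_e(x^r[v\leftarrow\bar x^r_v])$ does not depend on $x^r_v$, so it is uncorrelated with $\psi_e(x^r)$. Hence $\mathbb E\langle A_e,B_e\rangle\ge4^{-k}R\gamma_e\sqrt{w_e}=4R\gamma_e\sqrt{w_e}/\Gamma$. Subtracting, and summing over $e\in O_v$,
$$\mathbb E\langle A_v,T_v\rangle\ge2\sqrt R\,H_v/\Gamma.\tag{5}$$

The matrix $T_v$ can be obtained from $B_v$ by an orthogonal projection on either side, and its columns are exchangeable. So its $r$-th column $T_v^r$, with $e$-part $T_e^r$, satisfies
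$$\|T_v^r\|^2\le H_v/R^2,\qquad\mathbb E\|T_e^r\|^2\le\gamma_e^2.\tag{6}$$

**Accuracy forces correlation.** For record $i$ in block $r$, put
$$\xi_{i,v}=z_{i,v}-\frac{c_{v,r}-z_{i,v}+1}{L+1},\qquad\Xi_i=(\xi_{i,v}T_v^r)_{v\in U}.$$
Let $\mathcal F_i$ consist of the templates and the bits of all other records. By Laplace's rule of succession, the $\xi_{i,v}$ are centered given $\mathcal F_i$. They are also conditionally independent across $v$, and bounded by one in absolute value.

The sum of $\xi_{i,v}$ over block $r$ is $s_{v,r}=(2c_{v,r}-L)/(L+1)$. The counts $c_{v,r}$ are uniform on $\{0,\dots,L\}$, and are independent of one another and of the templates. So the $s_{v,r}$ are independent, centered and bounded by one, and
$$\mathbb E[s_{v,r}c_{v,r}]=\frac{L(L+2)}{6(L+1)}\ge\frac n{12R}.$$
Let $\Xi=\sum_i\Xi_i=(T_vs_v)_{v\in U}$. By (5), $\mathbb E\langle Q(D),\Xi\rangle\ge H_*/(6\Gamma\sqrt R)$. By (6), $\mathbb E\|\Xi\|^2\le H_*/R$. Cauchy–Schwarz now yields
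$$\sqrt R\;\mathbb E\langle Y,\Xi\rangle\ge\frac{H_*}{6\Gamma}-\alpha\sqrt{H_*}.\tag{7}$$

**Privacy limits correlation.** Form $D^i$ by redrawing the bits of record $i$ from their law given $\mathcal F_i$. Let $Y^i$ be the scaled output of a fresh run on $D^i$. Jointly with the templates, $(D^i,Y^i)$ has the same law as $(D,Y)$. Define
$$X_i=\langle Y-Q(D^i),\Xi_i\rangle,\qquad X_i'=\langle Y^i-Q(D^i),\Xi_i\rangle.$$
Given $\mathcal F_i$, the vector $\Xi_i$ is centered and independent of $(D^i,Y^i)$. Hence $\mathbb EX_i=\mathbb E\langle Y,\Xi_i\rangle$ and $\mathbb EX'_i=0$, and
$$\mathbb E(X_i')^2\le\sum_{v\in U}\mathbb E\big\langle(Y-Q(D))_v,\,T_v^r\big\rangle^2.$$
Each $T_v$ has operator norm at most $\Gamma$, so $\sum_i\mathbb E(X'_i)^2\le L\Gamma^2\alpha^2$. It follows that $\sum_i\|X'_i\|_{L_2}\le n\Gamma\alpha/\sqrt R$.

Cruder bounds suffice for the terms involving $\delta$. By (6), $\|\Xi_i\|\le\sqrt{H_*}/R$. The $e$-part of $Q(D)-Q(D^i)$ has norm at most $\sqrt{2w_e}/n$. Using (6) again,
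$$\|X_i\|_{L_2}+\|X'_i\|_{L_2}\le\frac{2\alpha\sqrt{H_*}}R+\frac{\sqrt2}n\sum_e\gamma_e\sqrt{w_e}=\frac{2\alpha\sqrt{H_*}}R+\frac{\sqrt2\,H_*}{n\sqrt R}.$$

Conditionally on the templates and all bits, $X_i$ and $X_i'$ are the same function of the outputs on two neighboring datasets. Apply Lemma 2.3, average using Jensen's inequality, and sum over $i$:
$$\sqrt R\;\mathbb E\langle Y,\Xi\rangle\le2\Gamma N\alpha+2n\sqrt\delta\,\alpha\sqrt{H_*}+\sqrt{2\delta}\,H_*.\tag{8}$$
Our hypothesis is $\sqrt\delta\le1/(20\Gamma n)$, so $2n\sqrt\delta\le1$ and $\sqrt{2\delta}\le1/(12\Gamma)$. Combining (7) and (8) gives
$$H_*\le24\Gamma\alpha\big(\sqrt{H_*}+\Gamma N\big).$$
Thus $\alpha\ge\min\{\sqrt{H_*},H_*/N\}/(48\Gamma^2)$, and $H_*\ge2^{-k}H_0$ gives the lemma. ∎

### D.2 Finding a Hard Scale

We use a weighted version of the usual core decomposition of a graph. Proceed in stages $R=1,2,4,\dots$. During stage $R$, as long as some remaining feature $v$ satisfies
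$$\sum_{\text{remaining }e\ni v}h_R(e)\le R^2,$$
delete $v$ together with those sets. The deleted sets form $O_v$. We give them and $v$ the *level* $R$, written $R_e$ and $R_v$. Every feature is eventually deleted, and $R_e\le R_v$ whenever $v\in e$. Put $h(e)=h_{R_e}(e)$ and $H=\sum_eh(e)$.

**Lemma D.2.** If $R_v>1$, then $R_v^2\le8\sum_{e\ni v}h(e)$. Moreover, $H\le F(w)\le9kH$.

*Proof.* At the end of stage $R_v/2$, the remaining sets through $v$ have total $h_{R_v/2}$ greater than $R_v^2/4$. All of them receive level $R_v$, and $h_{R_v/2}\le2h_{R_v}$. This proves the first claim.

Now take any partition. We have $h(e)\le w_e$ on $E_0$ and $h(e)\le\sqrt{w_et_e}$ on $E_1$. The sets in $O_v\cap E_2$ contribute at most $\min\{R_v^2,W_v/R_v\}\le W_v^{2/3}$ to $H$. Hence $H\le F(w)$.

For the other direction, let $E_1$ consist of the sets with $h(e)=\sqrt{w_et_e}$. Put the other sets of level 1 in $E_0$, and all the rest in $E_2$. Then $w(E_0)+S=\sum_{e\notin E_2}h(e)$. If $W_v>0$, then $R_v>1$, and so
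$$W_v^{2/3}\le R_v^2+\frac{W_v}{R_v}\le8\sum_{e\ni v}h(e)+\sum_{e\in E_2:\,e\ni v}h(e).$$
Each set has at most $k$ features, so summing over $v$ gives $w(E_0)+S+Z\le9kH$. ∎

*Proof of Theorem 5.1.* The function $\lambda\mapsto F(w/\lambda)$ is continuous, tends to infinity as $\lambda\to0$, and tends to zero as $\lambda\to\infty$. Rescale the weights so that $F:=F(w)=N^2/8$. Then
$$\Psi(N)\le F+F^2/N^2+F^{3/2}/N\le N^2.$$
By Lemma D.2, $H\ge N^2/(72k)$. The largest level $R_{\max}$ is either 1 or satisfies $R_{\max}^2\le8H\le N^2$. In both cases $R_{\max}\le n$.

We claim that the sets of some single level contribute at least $H/(2J)$ to $H$. This is clear if $R_{\max}=1$. Otherwise, the families $O_v$ with $R_v\le R_{\max}/(4\sqrt d)$ contribute at most $R_{\max}^2/16\le H/2$ in total. At most $3+\frac12\log_2d$ levels remain, which proves the claim.

For a balanced workload, suppose the first deletion occurs in stage $R$. At that moment every feature has total $h_R$ at most $2R^2$, so every feature is deleted by the end of stage $2R$. There are at most two levels, and the claim holds with $J=1$.

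Apply Lemma D.1 to the families of the chosen level. We have $H_0\ge N^2/(144kJ)$, and therefore
$$\mathrm{err}(\mathcal M)\ge\frac{N}{768\cdot32^k\cdot144kJ}.$$
Since $N\ge\sqrt{\Psi(N)}$, the theorem follows. ∎

## E Maximum Error

Lemma D.1 also applies to maximum error, the measure used in the experiments of [ABK+21]. Consider $m$ distinct product queries of order at most $k$. For $V\subseteq[d]$, let $m(V)$ be the number of queries that use a feature outside $V$. Define
$$\Phi(N)=\min\left\{1,\ \min_{V\subseteq[d]}\left(\frac{|V|^{1/4}}{\sqrt N}+\frac{\sqrt{m(V)}}N\right)\right\},$$
and let $\mathrm{err}_\infty(\mathcal M)=\max_D(\mathbb E\|\mathcal M(D)-q(D)\|_\infty^2)^{1/2}$.

**Theorem E.1.** Under the hypotheses of Theorem 5.1, $\mathrm{err}_\infty(\mathcal M)\ge2^{-O(k)}\Phi(N)$. Conversely, for $\epsilon\le1$ and $0<\delta\le1/3$, some $(\epsilon,\delta)$-differentially private mechanism has
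$$\mathrm{err}_\infty=O\Big(\sqrt{\log(2mn)}\;\Phi\big(\epsilon n/\sqrt{\ln(1/\delta)}\big)\Big).$$

*Proof.* The upper bound combines known mechanisms. If $\Phi=1$, answer zero. Otherwise take the minimizing $V$ and divide the budget in half. Answer the $m(V)$ queries not contained in $V$ with Gaussian noise. Answer the others by private multiplicative weights on $\{0,1\}^V$, which with probability $1-\beta$ has maximum error
$$O\Big((|V|\log(1/\delta))^{1/4}\sqrt{\log(2mn/\beta)/(\epsilon n)}\Big)$$
([HR10]; see [DR14, Section 4.2]). Take $\beta=n^{-2}$ and clip the answers to $[0,1]$. The failure event is absorbed because $\Phi\ge1/n$.

For the lower bound, let $\theta=\Phi(N)$ and $\Delta=\lceil\theta^{-2}\rceil$. Repeatedly delete a feature that lies in at most $\Delta$ remaining queries, together with those queries. Let $V$ be the set of surviving features. By the definition of $\Phi$, either $m(V)\ge\theta^2N^2/4$ or $|V|\ge\theta^4N^2/16$.

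In the first case, assign each deleted query to the feature it was deleted with. In the second, let each surviving feature choose $\Delta$ of its queries, and assign each chosen query to one of the at most $k$ features that chose it. In both cases, after discarding some queries, we have exactly $m_*=\lceil\theta^2N^2/(16k)\rceil$ assigned queries, with at most $R=\min\{\Delta,m_*\}$ per feature. Either $R=1$ or $R^2\le\Delta m_*\le N^2/4$, so $R\le n$.

Consider the workload of assigned queries, each with weight $R^2$. Then $h_R(e)=R$ and $H_0=Rm_*$, while $\mathrm{err}(\mathcal M)\le R\sqrt{m_*}\,\mathrm{err}_\infty(\mathcal M)$. Lemma D.1 gives
$$\mathrm{err}_\infty(\mathcal M)\ge\frac{\min\{R^{-1/2},\ \sqrt{m_*}/N\}}{768\cdot32^k}\ge2^{-O(k)}\theta.\qquad∎$$
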